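# The Exact Benefit of Coordinate-wise Adaptivity in Federated Learning with Power-Law Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated servers often rescale the averaged client update coordinate by coordinate. When the $k$-th coordinate of the update decays like $k^{-\beta}$ with $\beta>1$, Takakura, Liew and Hasegawa (2025) prove that their method FedDuA has a dimension-free $O(1/T)$ rate after $T$ rounds. We determine how far this rate can be improved and how much of it is due to coordinate-wise adaptivity. Let $q=2\beta-1$. For smooth convex clients with a common minimizer and power-law updates, the minimax rate over all servers is $\Theta(T^{-q})$. Over servers that stay in the span of the received updates, it is $\Theta(T^{-(q-1/q)})$. Coordinate-wise adaptivity is therefore necessary, and it is worth exactly a factor $T^{1/q}$. The same factor separates FedExP from FedDuA. We also show that no choice of mirror maps lets FedDuA beat $1/T$, and that no server has a dimension-free rate when $\beta\le1$.

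## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly collecting updates that clients compute on their own data. FedAvg [15] applies the average of these updates. Since communication is expensive, much work goes into server rules that need fewer rounds and leave the clients unchanged.

FedExP [8] lengthens the server step when the clients disagree. FedDuA, proposed by Takakura, Liew and Hasegawa [20], combines this with a coordinate-wise preconditioner. They support the combination with two results. First, the FedDuA step is minimax optimal for one round and a given mirror map. Second, when the update coordinates decay like $k^{-\beta}$ with $\beta>1$, its Adagrad version has a dimension-free $O(1/T)$ rate. The known bound for FedExP grows linearly with the dimension $d$.

Optimality in one round does not imply optimality over $T$ rounds, and a comparison of upper bounds does not separate two methods. This leads to our question: *under power-law anisotropy, what is the best possible rate, and how much is lost without coordinate-wise adaptivity?*

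We answer both parts up to constant factors. Table 1 gives the rates, with $q=2\beta-1$.

**Main contributions**

- We prove an $\Omega(T^{-q})$ lower bound for all randomized servers. For servers confined to the span of the updates, we prove the larger bound $\Omega(T^{-(q-1/q)})$. Both hold for two fixed convex clients.
- We match both bounds without logarithmic losses. Our servers receive the same information as FedDuA and are not told which coordinates are large.
- We find the exact rate of FedExP, which turns out to be dimension-free. We also show that $1/T$ cannot be improved within the FedDuA framework.

**Table 1.** Worst-case error in units of $LD^2$, for $\beta>1$, a common minimizer, $\eta_l\tau=1/(6L)$ and large $d$. The FedDuAdagrad upper bound is from [20], under the hypotheses used there. The other seven bounds are proved here.

| | Without coordinate-wise adaptivity | With coordinate-wise adaptivity |
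|---|---|---|
| One-round minimax step | FedExP: $\Theta(T^{-(1-1/q)})$ | FedDuAdagrad: $\Theta(T^{-1})$ |
| Best possible server | Span servers: $\Theta(T^{-(q-1/q)})$ | All servers: $\Theta(T^{-q})$ |

### 1.1 Other Related Work

**Adaptive Methods.** Levy and Duchi [12] identify geometries in which diagonal preconditioning is optimal for stochastic and online problems. Jiang et al. [9] separate AdaGrad from SGD in nonconvex optimization. Kunstner et al. [11] compete with the best diagonal preconditioner up to a factor of order $\sqrt d$. Our separation covers every span method and is tight on both sides.

**Lower Bounds.** Novoselov et al. [18] study minimax federated rates under interpolation in terms of the Euclidean radius, which can be $\sqrt d\,D$ here. Velikanov and Yarotsky [21] treat power laws for quadratic objectives. Our hard functions use the maximum of affine functions from [17], smoothed locally as in [6]. The argument for randomized servers is in the spirit of [1]. Warmuth and Vishwanathan [22] used Hadamard matrices against span methods in regression.

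**Cutting Planes.** Our upper bounds build on the classical center-of-gravity method (see [17]). Centroids of log-concave measures also appear in [2, 5]. We use the accuracy certificates of [16] and a coordinate-wise form of the constraint reduction in [3].

**Notation.** We write $[x]_k$ for the $k$-th entry of $x$ and $\|x\|$ for its Euclidean norm. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\beta$ and on the constant $C$ below.

## 2 Problem Formulations and Preliminaries

The goal is to minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\mathbb R^d$, starting from the origin. On receiving $w$, client $i$ runs $\tau$ full-gradient steps of size $\eta_l$ and returns its displacement $\Delta_i(w)$. Put
$$h=\eta_l\tau,\qquad \bar\Delta(w)=\frac1M\sum_i\Delta_i(w),\qquad m(w)=\frac1{2M}\sum_i\|\Delta_i(w)\|^2 .$$
We write $\bar\Delta_t$ and $m_t$ for the values at the model $w_t$ of round $t$.

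**Assumption 1.** Each $F_i$ is convex and $L$-smooth, and $h\le1/(6L)$. Some minimizer $w^*$ of $F$ satisfies $\|w^*\|_\infty\le D$ and $\frac1M\sum_i\|\nabla F_i(w^*)\|^2\le\sigma_*^2$.

**Assumption 2 (Power-law updates).** There is a permutation $\pi$, unknown to the server, such that for all $w$ and $k$,
$$|[\bar\Delta(w)]_{\pi(k)}|\le Ck^{-\beta}\sqrt{2m(w)}.$$

This holds whenever every client satisfies $|[\Delta_i]_{\pi(k)}|\le Ck^{-\beta}\|\Delta_i\|$. An example is $F_i(w)=\phi_i(\langle x_i,w\rangle)$ with power-law features $x_i$. Our upper bounds use Assumption 2 only at the queried points.

**Servers.** A *server* chooses $w_0,\dots,w_{T-1}$ and an output $\hat w$ as arbitrary, possibly randomized, functions of the local updates received so far. For a *span server*, each of these points lies in the linear span of those updates. Examples are FedAvg, FedExP, their momentum versions, Nesterov's method, full-matrix AdaGrad, and BFGS started from a multiple of the identity.

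**FedExP and FedDuA.** FedExP, with $\epsilon_g=0$, sets $w_{t+1}=w_t+\eta_g^t\bar\Delta_t$, where $\eta_g^t=m_t/\|\bar\Delta_t\|^2$. FedDuA takes a mirror step along $\bar\Delta_t$. For every mirror map, its step size is defined by
$$\langle\bar\Delta_t,w_{t+1}-w_t\rangle=m_t.\tag{1}$$
Both are analyzed at the $\eta_g^t$-weighted average $\bar w_T$ of the iterates. Section 4.2.1 of [20] assumes that, along the run,
$$|[\bar\Delta_t]_k|=\Theta(a_tk^{-\beta}),\qquad a_t\text{ is nonincreasing},\qquad \sup_t\|w_t-w^*\|_\infty=O(D).\tag{2}$$
It concludes that FedDuAdagrad with $\epsilon=\epsilon_g=0$ satisfies
$$F(\bar w_T)-F(w^*)=O\!\left(\frac{D^2}{hT}+h\sigma_*^2+\eta_l^2\tau(\tau-1)L\sigma_*^2\right).\tag{3}$$

Since $\|\bar\Delta_t\|^2\le2m_t$, condition (2) implies Assumption 2 at the visited points. It is too restrictive to impose at every point that a server might query. For example, if $\tau=1$ and $F$ is quadratic of rank at least two, then some nonzero averaged update has first coordinate zero. We therefore use Assumption 2 to define the problem class.

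## 3 Generalized Formulation and Proposed Method

**Margin formulation.** A FedDuA step responds to one halfspace. To use all $T$ halfspaces together, put $g_t=\bar\Delta_t/\sqrt{2m_t}$. (If $m_t=0$, then $w_t$ is optimal and the server stops.) The *margin* of a run is
$$\gamma_T=\max_{\|x\|_\infty\le D}\ \min_{t<T}\ \langle g_t,x-w_t\rangle=\min_{\lambda}\ \max_{\|x\|_\infty\le D}\ \sum_{t<T}\lambda_t\langle g_t,x-w_t\rangle,$$
where $\lambda$ ranges over probability vectors. The equality is linear programming duality. The server computes an optimal $\lambda$ and outputs the average $\hat w$ of the $w_t$ with weights proportional to $\lambda_t/\sqrt{m_t}$.

**Lemma 1.** *Under Assumption 1, for every $\gamma\ge\max\{\gamma_T,0\}$,*
$$F(\hat w)-F(w^*)\le5L\gamma^2+3\gamma\sigma_*+\eta_l^2\tau(\tau-1)L\sigma_*^2 .$$

The proof is in Appendix A.

**Proposed Method.** To make the margin small, FedCoG (federated center of gravity) queries the mean of a Gaussian conditioned on all past halfspaces. The version FedCoG-Iso uses an isotropic Gaussian. The version FedCoG-Ada gives more variance to coordinates whose updates have been small. When a coordinate turns out to be larger than expected, it receives a new Gaussian variable centered at the value just queried. Every halfspace then still passes through the conditional mean.

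> **Algorithm 1: FedCoG.** Input: $D$, $\beta>1$, $C$, $T$.
>
> The server keeps independent Gaussian variables and a list of linear constraints on them. Each coordinate $k$ has at most one *current* variable $\xi_k$.
>
> **Iso:** Put $K=\lceil T^{1+1/q}\rceil$. Give every coordinate a variable with law $\mathcal N(0,3KD^2/T)$.
>
> **Ada:** Start with no variables and all $b_k=0$. Put $B=2C(1-2^{-1/\beta})^{-\beta}$ and $\Sigma_0=12\beta D^2/(\beta-1)$.
>
> For $t=0,\dots,T-1$:
>
> 1. Let $[y_t]_k$ be the mean of $\xi_k$ conditioned on all constraints, or $0$ if $k$ has no variable.
> 2. **Iso:** set $w_t=y_t$. **Ada:** let $w_t$ be $y_t$ clipped to $[-D,D]^d$.
> 3. Send $w_t$ to the clients, form $g_t$, and set $c_t=g_t$.
> 4. **Ada only:** for each $k$ with $|[g_t]_k|>b_k$, set $b_k=2|[g_t]_k|$ and $[y_t]_k=[w_t]_k$. Create a new current variable with *level* $b_k$, mean $[w_t]_k$ and variance $\Sigma_0\max\{1,BT^{-\beta}/b_k\}$. Old variables remain in the old constraints.
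> 5. **Ada only:** set $[c_t]_k=0$ wherever $[g_t]_k[y_t-w_t]_k>0$.
> 6. Add the constraint $\sum_k[c_t]_k(\xi_k-[y_t]_k)\ge0$.
>
> Output $\hat w$ as in Lemma 1.

## 4 Theoretical Analysis

### 4.1 Minimax Optimality

In both lower bounds we take $C\ge2^{\beta+1}$. The hard problems have two clients and satisfy Assumptions 1 and 2 with $\sigma_*=0$ and $\pi$ the identity. At every point, each client's update obeys the two-sided law $|[\Delta_i]_k|=\Theta(k^{-\beta}\|\Delta_i\|)$.

**Theorem 1 (Lower Bound for All Servers).** *There is an absolute constant $c$ such that, if $d\ge cT$, every randomized server has a hard problem on which*
$$\mathbb E F(\hat w)-F(w^*)=\begin{cases}\Omega(LD^2\,T^{-q}),&\beta>1,\\ \Omega(LD^2\,T^{-1}\log^2(d/T)),&\beta=1.\end{cases}$$

The proof is in Appendix B. The problem class grows as $\beta$ decreases, so the condition $\beta>1$ in [20] is necessary for any dimension-free rate on this class.

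**Theorem 2 (Lower Bound for Span Servers).** *Let $\beta>1$ and $d\ge c_\beta T^{1+1/q}$ for a suitable constant $c_\beta$. There is one hard problem on which every span server has*
$$F(\hat w)-F(w^*)=\Omega\big(LD^2\,T^{-(q-1/q)}\big).$$

The proof is in Appendix C. The construction places $w^*$ on about $T^{1+1/q}$ weak coordinates. Each update mixes a faint copy of this direction with a distraction on about $T$ stronger coordinates. Linear combinations cannot cancel the distraction within $T$ rounds. A span server thus faces a squared Euclidean radius of order $T^{1+1/q}D^2$, compared with $TD^2$ in Theorem 1.

### 4.2 Convergence Analysis

**Theorem 3 (Matching Upper Bounds).** *Under Assumptions 1 and 2 with $\beta>1$, in every dimension, FedCoG satisfies*
$$F(\hat w)-F(w^*)=O\big(LD^2T^{-p}+\sigma_*DT^{-p/2}+\eta_l^2\tau(\tau-1)L\sigma_*^2\big).$$
*Here $p=q$ for FedCoG-Ada and $p=q-1/q$ for FedCoG-Iso. The latter is a span server.*

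The proof is in Appendix D. For $\sigma_*=0$, these rates match Theorems 1 and 2. For general $\sigma_*$, use $L\le1/h$ and $2\sigma_*DT^{-q/2}\le D^2/(hT^q)+h\sigma_*^2$. It follows that FedCoG-Ada satisfies (3) with $T$ replaced by $T^{2\beta-1}$. It needs neither monotone $a_t$ nor an assumption that the iterates stay bounded.

#### 4.2.1 Benefit of Adaptivity

We now turn to the methods compared in [20]. The hard problems below satisfy Assumptions 1 and 2 with $C=2^{\beta+1}$ and $\sigma_*=0$.

**Theorem 4 (Exact Rate of FedExP).** *Under Assumptions 1 and 2 with $\beta>1$, FedExP satisfies*
$$F(\bar w_T)-F(w^*)=O\!\left(\frac{D^2}{hT^{1-1/q}}+h\sigma_*^2\right).$$
*Conversely, let $h=1/(6L)$ and $d\ge4T^{1/q}$. There is a two-client least-squares problem on which the run satisfies (2) and every convex combination of $w_0,\dots,w_T$ has error $\Omega(LD^2T^{-(1-1/q)})$.*

**Theorem 5 (Limit of FedDuA).** *Let $T\ge4/(hL)$. There is a problem on which FedDuA has error at least $3D^2/(8hT)$ at every convex combination of $w_0,\dots,w_T$. This holds for any sequence of mirror maps, with or without momentum. The run of FedDuAdagrad with $\epsilon=0$ satisfies (2).*

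The proofs are in Appendices E and F. So the first term of (3) is tight, and in high dimension the advantage over FedExP is $T^{1/q}$ rather than $d$.

The rate $1/T$ is better than that of every span server exactly when $q-1/q<1$, that is, when $\beta<(3+\sqrt5)/4\approx1.31$. Above this value, a server with no coordinate-wise rescaling already has a better worst-case rate than every instance of FedDuA.

## 5 Conclusion

Under power-law anisotropy, the $1/T$ rate of FedDuA can be improved to $T^{-(2\beta-1)}$ and no further. Reaching this rate requires leaving both the span of the updates and the one-round minimax step. Staying in the span costs exactly $T^{1/(2\beta-1)}$. It remains open whether a server as cheap as FedDuAdagrad can attain the optimal rate.

## A Proof for Lemma 1

Put
$$E_t=F(w_t)-F(w^*),\qquad \Gamma_t^2=\frac1M\sum_i\|\nabla F_i(w_t)\|^2,\qquad \omega=\frac{L\eta_l^2\tau(\tau-1)}6\le\frac h{36}.$$
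We first derive three standard estimates:
$$\langle\bar\Delta_t,w^*-w_t\rangle\ge h(E_t-\omega\Gamma_t^2),\qquad 2m_t\le h^2\Gamma_t^2,\qquad \Gamma_t^2\le4LE_t+2\sigma_*^2.\tag{4}$$

By cocoercivity, gradient norms do not increase along the local iterates $x_0=w_t,\dots,x_\tau$ of client $i$. Hence $\|x_j-w_t\|\le j\eta_l\|\nabla F_i(w_t)\|$, which gives the second estimate. Convexity and smoothness give
$$\langle\nabla F_i(x_j),w_t-w^*\rangle\ge F_i(w_t)-F_i(w^*)-\tfrac L2\|x_j-w_t\|^2 .$$
Multiply by $\eta_l$, sum over $j<\tau$ using $\sum j^2\le\tau^2(\tau-1)/3$, and average over $i$. This gives the first estimate. The third follows from $\frac1M\sum_i\|\nabla F_i(w_t)-\nabla F_i(w^*)\|^2\le2LE_t$.

Let $\mu_t\propto\lambda_t/\sqrt{m_t}$ be the output weights, and put $\bar E=\sum_t\mu_tE_t$. Taking $x=w^*$ in the definition of $\lambda$ gives
$$\sum_t\mu_t\langle\bar\Delta_t,w^*-w_t\rangle\le\gamma\sum_t\mu_t\sqrt{2m_t}.$$
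By (4), Jensen's inequality and $4L\omega\le1/54$,
$$\begin{aligned}\bar E&\le\gamma\sqrt{4L\bar E+2\sigma_*^2}+\omega(4L\bar E+2\sigma_*^2)\\&\le\Big(\frac12+\frac1{54}\Big)\bar E+2L\gamma^2+\sqrt2\,\gamma\sigma_*+2\omega\sigma_*^2 .\end{aligned}$$
Rearrange and use $F(\hat w)-F(w^*)\le\bar E$. ∎

## B Proof for Theorem 1

### B.1 A family of hard problems

Let $\beta\ge1$. For a power of two $N$, *block $N$* is the set of coordinates $N\le k<2N$. Define $u$ by $[u]_k=N^{-\beta}$ on block $N$. Then $k^{-\beta}\le[u]_k\le2^\beta k^{-\beta}$ and $1\le\|u\|^2\le2$.

Suppose that $\gamma>0$ and vectors $a_1,\dots,a_n,w^*$ satisfy
$$|[a_j]_k|\le\tfrac12[u]_k,\quad \|a_j\|^2\le\tfrac1{16n},\quad a_j\perp u,\quad w^*\perp u,\quad \|w^*\|_\infty\le D,\quad\langle a_j,w^*\rangle\ge\gamma.\tag{5}$$
Given $i_1,\dots,i_n\in\{1,\dots,n\}$, put $\delta=\gamma/(2n)$ and
$$\ell_j(w)=\gamma-i_j\delta-\langle a_j,w\rangle,\qquad f=\max_j\ell_j,\qquad A(w)=\{j:\ell_j(w)\ge f(w)-\delta/2\}.$$
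The two clients are
$$F_\pm(w)=\min_y\Big\{L\gamma\max\{0,\,f(y)\pm\langle u,y\rangle\}+\tfrac L2\|y-w\|^2\Big\}.$$

**Lemma 2.**

*(a) The problem has all the properties listed at the start of Section 4.1, and $F(w^*)=0$.*

*(b) The updates $\Delta_\pm(w)$ are determined by $w$ and the functions $\ell_j$ with $j\in A(w)$. They lie in the span of $u$ and $\{a_j:j\in A(w)\}$.*

*(c) If $f(w)\ge\gamma/2$, then $F(w)\ge L\gamma^2/48$.*

*Proof.* (a) The $F_\pm$ are Moreau envelopes, so they are convex and $L$-smooth. They are nonnegative, and they vanish at $w^*$ by (5).

Let $y$ be the minimizer in the definition of $F_\pm(w)$. Its optimality condition gives
$$\nabla F_\pm(w)=L(w-y)=Ls(\pm u-a),$$
where $0\le s\le\gamma$ and $a$ is a convex combination of those $a_j$ whose $\ell_j$ is maximal at $y$. Summing over the local steps gives $\Delta_\pm=-s'(\pm u-a')$ with $s'\ge0$ and $a'\in\operatorname{conv}\{a_j\}$. Hence
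$$\tfrac12s'[u]_k\le|[\Delta_\pm]_k|\le\tfrac32s'[u]_k,\qquad s'\le\|\Delta_\pm\|\le\sqrt3\,s'.$$
This gives the two-sided law, and Assumption 2 with $C=2^{\beta+1}$.

(b) Consider the local iterates started at $w$, together with their minimizers $y$. All have the form $w-s(\pm u-a)$ with $a\in\operatorname{conv}\{a_j\}$ and $0\le s\le(1+hL)\gamma\le7\gamma/6$. At these points, each $\ell_j$ differs from $\ell_j(w)$ by at most $\frac{7\gamma}6\cdot\frac1{16n}<\delta/4$.

So the pieces outside $A(w)$ are strictly below the maximum near each of these minimizers. By convexity, deleting them leaves the minimizers unchanged. Induction over the local steps shows that the whole local run is unchanged.

(c) Choose the sign with $\pm\langle u,w\rangle\ge0$, and let $\ell_j$ be maximal at $w$. The affine function $\ell=\ell_j\pm\langle u,\cdot\rangle$ has $\ell(w)\ge\gamma/2$ and $\|\nabla\ell\|^2\le3$. Therefore
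$$F_\pm(w)\ge\min_y\Big\{\tfrac{L\gamma}6\ell(y)+\tfrac L2\|y-w\|^2\Big\}\ge\frac{L\gamma^2}{12}-\frac{L\gamma^2}{24}.$$
The other client's loss is nonnegative. ∎

### B.2 Choice of the vectors

We need a standard Kashin-type fact [10]. There is an absolute constant $C_0\ge1$ such that, for $N'\ge C_0n$, some $r_1,\dots,r_n\in\{\pm1\}^{N'}$ satisfy
$$\Big\|\sum_j\lambda_jr_j\Big\|_1\ge\frac{N'}{10}\|\lambda\|\quad\text{for all }\lambda\in\mathbb R^n.\tag{6}$$
To prove it, draw the signs independently and put $Z(\lambda)=\|\sum_j\lambda_jr_j\|_1/N'$. For a unit vector $\lambda$, this is an average of independent uniformly subgaussian variables, with mean in $[1/\sqrt3,1]$ by Khintchine's inequality. It is within $0.1$ of its mean except with probability $2e^{-c'N'}$. For large $C_0$, some draw achieves this on a whole $1/4$-net of the sphere, of size at most $9^n$. Since $Z$ is a seminorm, on the sphere we get $Z\le1.1/(3/4)<1.47$, and then $Z\ge1/\sqrt3-0.1-1.47/4>0.1$.

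Take $n=64(T+1)$. Let $N$ be the least power of two with $N\ge2C_0n$, and put $N'=N/2$. Fix $J\ge1$ with $2^JN\le d$. For $0\le l<J$, fill block $2^lN$ with $2^l$ copies of $\frac18(2^lN)^{-\beta}(r_j,-r_j)$, and put zeros elsewhere. Call the resulting vector $\tilde a_j$. Its squared norm is at most $1/(32N)$, and it satisfies the first three conditions of (5).

Fix any signs $s_1,\dots,s_n$. By the minimax theorem and (6), with $\lambda$ ranging over probability vectors,
$$\max_{\|x\|_\infty\le D}\min_js_j\langle r_j,x\rangle=D\min_\lambda\Big\|\sum_j\lambda_js_jr_j\Big\|_1\ge\frac{DN'}{10\sqrt n}.$$
Take a maximizer $x$ and fill the same blocks of $w^*$ with copies of $(x,-x)$. Then (5) holds with $a_j=s_j\tilde a_j$ and
$$\gamma=\frac{D}{80\sqrt n}\sum_{l<J}(2^lN)^{1-\beta}.$$
For $\beta>1$, take $J=1$, so that $\gamma^2=\Theta(D^2T^{-q})$. For $\beta=1$, take $J=\lfloor\log_2(d/N)\rfloor$. If $c$ is large enough, then $\gamma^2=\Omega(D^2\log^2(d/T)/T)$.

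### B.3 Randomized servers

Draw the *types* $(s_j,i_j)$ independently and uniformly from $\{\pm1\}\times\{1,\dots,n\}$. We show that every deterministic server has $\Pr[f(\hat w)<\gamma/2]\le1/2$. By Lemma 2(c), its expected error is then at least $L\gamma^2/96$. Averaging over the seed of a randomized server and fixing a worst instance proves the theorem.

We simulate the clients by questions of the form "does $j$ have type $(s,i)$?". At each of the $T+1$ points $w\in\{w_0,\dots,w_{T-1},\hat w\}$, do the following.

1. List the candidates $(j,s,i)$ by decreasing value $\gamma-i\delta-s\langle\tilde a_j,w\rangle$, breaking ties in a fixed way.
2. Ask about them in order until the first yes. That candidate has value $f(w)$.
3. Continue through the candidates of value at least $f(w)-\delta/2$.

The answers determine $\Delta_\pm(w)$ by Lemma 2(b). Step 3 asks at most $2n$ questions, because the values for fixed $(j,s)$ are $\delta$ apart.

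Call a question *fresh* if it has not been asked before and $j$ has not yet received a yes. Let $X_j$ be the total number of fresh questions about $j$. Given the answers so far, the types are independent and uniform over their remaining possibilities. So after $r$ fresh noes for $j$, the next fresh question about $j$ succeeds with probability $1/(2n-r)\ge1/(2n)$. Step 2 therefore asks at most $2n$ fresh questions in expectation, and
$$\mathbb E\sum_jX_j\le4n(T+1).$$
Call $j$ *lucky* if one of its first $n/4$ fresh questions succeeds. Each of these succeeds with probability at most $1/n$, so $\Pr[j\text{ is lucky}]\le1/4$.

Suppose $f(\hat w)<\gamma/2$. For each $j$, choose $s$ with $s\langle\tilde a_j,\hat w\rangle\le0$. All $n$ candidates $(j,s,i)$ have value at least $\gamma/2$ at $\hat w$, so Step 2 reaches them. Thus $j$ has received a yes or $X_j\ge n$. In both cases, $j$ is lucky or $X_j\ge n/4$. Summing over $j$ and taking expectations,
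$$n\Pr[f(\hat w)<\gamma/2]\le\frac n4+\frac4n\,\mathbb E\sum_jX_j\le\frac n4+16(T+1)=\frac n2.\qquad∎$$

## C Proof for Theorem 2

Let $N$ be the least power of two with $N\ge\max\{T+2,2^q\}$, and put $n=N-1$. Let $K$ be the largest power of two with $K\le N^{1+1/q}$. Then $K\ge2N$ and $K^{\beta-1/2}\le N^\beta$. Choose $c_\beta$ so that $d\ge2K$.

Let $r_1,\dots,r_n$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $N$, placed on block $N$. Their average $\bar r$ satisfies $\langle r_j,\bar r\rangle=\|\bar r\|^2=N/n\in[1,2]$. Let $y$ be supported on block $K$, with entries of equal magnitude and alternating sign, and with $\|y\|=\|\bar r\|$. Define
$$a_j=\tfrac14N^{-\beta}(r_j-\bar r+y),\qquad w^*=D\operatorname{sign}(y),\qquad\gamma=\tfrac14DN^{-\beta}\sqrt K.$$

Each $r_j-\bar r$ is orthogonal to both $\bar r$ and $y$. Replacing the component $\bar r$ of $r_j$ by $y$ therefore preserves all inner products. So the $a_j$ are pairwise orthogonal, and $\|a_j\|^2=N^{1-2\beta}/16\le1/(16n)$. The other conditions in (5) hold as follows.

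- On block $N$, the entries of $a_j$ have magnitude at most $\frac12N^{-\beta}$.
- On block $K$, they have magnitude at most $\frac14N^{-\beta}\sqrt{2/K}\le\frac12K^{-\beta}$.
- The entries of $a_j$ and of $w^*$ sum to zero on each block, so both vectors are orthogonal to $u$.
- We have $\langle a_j,w^*\rangle=\frac14N^{-\beta}D\sqrt K\,\|y\|\ge\gamma$.

Use the problem of Appendix B.1 with $i_j=j$, and let $V_t=\operatorname{span}\{u,a_1,\dots,a_t\}$. If $w\in V_t$ and $t<n$, then $\ell_j(w)=\gamma-j\delta$ for all $j>t$. Hence $A(w)\subseteq\{1,\dots,t+1\}$, and Lemma 2(b) gives $\Delta_\pm(w)\in V_{t+1}$.

By induction, a span server has $w_t\in V_t$ and $\hat w\in V_T$. Thus $f(\hat w)\ge\gamma-(T+1)\delta\ge\gamma/2$. By Lemma 2(c),
$$F(\hat w)\ge\frac{L\gamma^2}{48}\ge\frac{LD^2}{1536}N^{-(q+1)+(1+1/q)}=\Omega\big(LD^2T^{-(q-1/q)}\big).\qquad∎$$

## D Proof for Theorem 3

### D.1 A margin bound for Gaussian centroids

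We use two published inequalities.

- **Grünbaum's inequality for log-concave densities** [13]. Every closed halfspace containing the mean has probability at least $1/e$.
- **Šidák's inequality** [19]. For centered jointly Gaussian $Y_t$ and any $s_t>0$, we have $\Pr[|Y_t|\le s_t\text{ for all }t]\ge\prod_t\Pr[|Y_t|\le s_t]$.

**Lemma 3.** *Let $\nu=\bigotimes_{j=1}^n\mathcal N(\mu_j,\Sigma_j)$ and $c_0,\dots,c_{T-1}\in\mathbb R^n$. Put $P_0=\mathbb R^n$. Let $z_t$ be the mean of $\nu$ conditioned on $P_t$, and let $P_{t+1}=\{z\in P_t:\langle c_t,z-z_t\rangle\ge0\}$. Suppose that $x\in\mathbb R^n$ and $\theta\in(0,1]^n$ satisfy*
$$\sum_j\frac{([x]_j-\mu_j)^2}{2\Sigma_j}\le\frac T6,\qquad\sum_j\log\frac1{\theta_j}\le\frac T6 .$$
*Then some $t<T$ satisfies $\langle c_t,x-z_t\rangle\le2s_t$, where $s_t^2=\sum_j\theta_j^2\Sigma_j[c_t]_j^2$.*

*Proof.* Suppose not. Then every $c_t$ is nonzero. Grünbaum's inequality, applied to the discarded halfspaces, gives $\nu(P_T)\le(1-1/e)^T$. Moreover, $P_T$ contains $x+S$, where
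$$S=\{z:|\langle c_t,z\rangle|\le2s_t\text{ for all }t<T\}.$$

Let $\nu_0$ be the centered version of $\nu$. Since $S=-S$, averaging the density of $\nu$ at $x+z$ and $x-z$ and using $\cosh\ge1$ gives $\nu(x+S)\ge e^{-T/6}\nu_0(S)$.

The density of $\nu_0$ is pointwise at least $\prod_j\theta_j\ge e^{-T/6}$ times that of $\nu'=\bigotimes_j\mathcal N(0,\theta_j^2\Sigma_j)$. Under $\nu'$, the variable $\langle c_t,z\rangle$ has variance $s_t^2$, so Šidák's inequality gives $\nu'(S)\ge0.95^T$.

Altogether, $\nu(P_T)\ge(0.95e^{-1/3})^T>0.68^T>(1-1/e)^T$, a contradiction. ∎

In both applications we take $n_0=T/(6\beta)$ and $\theta_j=\min\{1,(j/n_0)^\beta\}$. Comparison with integrals gives
$$\sum_j\log\frac1{\theta_j}\le\beta n_0=\frac T6,\qquad\sum_j\theta_jj^{-\beta}=O(T^{1-\beta}),\qquad\sum_j\theta_j^2j^{-2\beta}=O(T^{-q}).\tag{7}$$
For the analysis, relabel the coordinates so that $\pi$ is the identity. Fix any $x$ with $\|x\|_\infty\le D$.

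### D.2 FedCoG-Iso

The constraints before round $t$ involve only the projection onto $\operatorname{span}\{g_0,\dots,g_{t-1}\}$. The orthogonal component of an isotropic Gaussian is independent of this projection and has mean zero. So FedCoG-Iso is a span server.

Let $x^K$ be $x$ with all coordinates beyond the first $K$ set to zero. By Assumption 2,
$$|\langle g_t,x-x^K\rangle|\le\rho_K:=\frac{CDK^{1-\beta}}{\beta-1}.\tag{8}$$
Since $\|x^K\|^2\le KD^2$ and $\Sigma_j=3KD^2/T$, Lemma 3 applies to $x^K$. By (7), $s_t^2=O(KD^2T^{-1-q})$. Hence
$$\gamma_T\le O\big(D\sqrt K\,T^{-\beta}+DK^{1-\beta}\big).$$
For $K=\lceil T^{1+1/q}\rceil$, both terms are $O(DT^{-(q-1/q)/2})$. Lemma 1 gives the claim.

### D.3 FedCoG-Ada

Fix a completed run, and let $\nu$ be the product law of all variables created during it. Lemma 3 is deterministic, so it applies even though $\nu$ depends on the run.

A variable created in round $t$ occurs in no earlier constraint. Its conditional mean in that round is therefore its prior mean $[w_t]_k=[y_t]_k$. (Centering at the current iterate resembles the proximal regularizers of [14].) Thus every constraint passes through the conditional mean $z_t$. We regard $c_t$ as a vector $\tilde c_t$ indexed by all variables, with zeros at those that are not current in round $t$.

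**Levels.** Successive levels of coordinate $k$ more than double, and the last is at most $2Ck^{-\beta}$. The number of variables with level at least $b$ is therefore at most
$$\sum_{i\ge0}(2^{1-i}C/b)^{1/\beta}=(B/b)^{1/\beta}.$$
Index the variables by decreasing level $b_{(j)}$. Then $|[\tilde c_t]_j|\le b_{(j)}\le Bj^{-\beta}$.

**Comparator.** Define $\tilde x$ by assigning the value $[x]_k$ to every variable of coordinate $k$. All prior means lie in $[-D,D]$, so
$$\sum_j\frac{([\tilde x]_j-\mu_j)^2}{2\Sigma_j}\le\frac{2D^2}{\Sigma_0}\sum_j\min\{1,(T/j)^\beta\}\le\frac{2D^2}{\Sigma_0}\cdot\frac{\beta T}{\beta-1}=\frac T6 .$$
By (7) and $\theta_j\le1$,
$$s_t^2\le\Sigma_0\sum_j\big(\theta_j^2b_{(j)}^2+BT^{-\beta}\theta_jb_{(j)}\big)=O(D^2T^{-q}).$$
Lemma 3 gives a round $t$ with $\langle c_t,x-y_t\rangle=\langle\tilde c_t,\tilde x-z_t\rangle\le O(DT^{-q/2})$.

**Clipping.** We check $\langle g_t,x-w_t\rangle\le\langle c_t,x-y_t\rangle$ coordinate by coordinate. If $[g_t]_k[y_t-w_t]_k>0$, then $[w_t]_k=D\operatorname{sign}[g_t]_k$. In that case $[g_t]_k[x-w_t]_k\le0$ and $[c_t]_k=0$. Otherwise $[c_t]_k=[g_t]_k$ and $[g_t]_k[x-w_t]_k\le[g_t]_k[x-y_t]_k$.

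Since $x$ was arbitrary, $\gamma_T\le O(DT^{-q/2})$. Lemma 1 gives the claim. ∎

## E Proof for Theorem 4

**Upper bound.** If $\bar\Delta_t=0$, we let FedExP return $w_t$, and (4) gives $E_t=O(h\sigma_*^2)$. Otherwise $\eta_g^t\ge1/2$. By (4),
$$\langle\bar\Delta_t,w^*-w_t\rangle-m_t\ge hE_t-\tfrac{19}{36}h^2\Gamma_t^2\ge\tfrac12hE_t-2h^2\sigma_*^2 .$$
Let $x$ be the truncation of $w^*$ to the coordinates $\pi(k)$ with $k\le K:=\lceil T^{1/q}\rceil$. By (8),
$$|\langle\bar\Delta_t,w^*-x\rangle|\le\rho_K\sqrt{2m_t}\le\tfrac12m_t+\rho_K^2.$$
Therefore
$$\begin{aligned}\|w_t-x\|^2-\|w_{t+1}-x\|^2&=2\eta_g^t\big(\langle\bar\Delta_t,x-w_t\rangle-\tfrac12m_t\big)\\&\ge\eta_g^t\big(hE_t-4h^2\sigma_*^2-2\rho_K^2\big).\end{aligned}$$
Summing over $t$ and using convexity,
$$h\big(F(\bar w_T)-F(w^*)\big)\le\frac{2KD^2}T+2\rho_K^2+4h^2\sigma_*^2 .$$
The first two terms are $O(D^2T^{1/q-1})$.

**Lower bound.** We start the method on an orbit where its step size is constant, a device used for the Polyak step in [7]. Put $\alpha=1-(1-\eta_lL)^\tau\in[1/12,1/6]$. Let $K$ be the least power of two with $K\ge\max\{2,T^{1/q}\}$. Take $u$ from Appendix B.1, and let $y$ have alternating entries $\pm\frac18\sqrt\alpha\,K^{-\beta}$ on block $K$ and zeros elsewhere. Then
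$$y\perp u,\qquad P:=\|y\pm u\|^2\le3,\qquad \varepsilon:=\frac{\|y\|^2}{\|u\|^2}\le\frac\alpha{64T}.$$

Define $F_\pm(w)=\frac L{2P}\langle y\pm u,w-w^*\rangle^2$. The local updates are multiples of $y\pm u$, so Assumption 2 holds. With $X=\langle y,w^*-w\rangle$ and $Z=\langle u,w^*-w\rangle$,
$$\bar\Delta=\frac\alpha P(Xy+Zu),\qquad m=\frac{\alpha^2}{2P}(X^2+Z^2),\qquad F=\frac L{2P}(X^2+Z^2).$$
One round of FedExP maps $(X,Z)$ to $((1-\varepsilon\kappa)X,(1-\kappa)Z)$, where
$$\kappa=\frac\alpha2\cdot\frac{1+z}{\varepsilon+z},\qquad z=Z^2/X^2 .$$
We have $\kappa>2$ at $z=\alpha/16$ and $\kappa\le1/6$ at $z=1$. So some $z\in[\alpha/16,1]$ gives $\kappa=2/(1+\varepsilon)$. For this $z$, set
$$X_0=D\|y\|_1=\tfrac18\sqrt\alpha\,DK^{1-\beta},\qquad w^*=D\operatorname{sign}(y)+\sqrt z\,X_0e_1 .$$
Then $\|w^*\|_\infty\le D$, and the run starts at $(X_0,\sqrt z\,X_0)$. Each round multiplies $X$ by $r=(1-\varepsilon)/(1+\varepsilon)$ and $Z$ by $-r$, so $z$ is preserved.

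For $t\le T$, we get $X_t\ge(1-2\varepsilon T)X_0\ge X_0/2$. Since $X$ is affine in $w$, every convex combination of the iterates has
$$F\ge LX_0^2/24=\Omega(LD^2T^{1/q-1}).$$

It remains to verify (2). Since $\sqrt z\ge\sqrt\alpha/4$, we have $|X_t[y]_k|\le\frac12|Z_t|[u]_k$. So the two-sided law holds with the decreasing sequence $a_t=|Z_t|$. Finally,
$$w_t=(1-r^t)D\operatorname{sign}(y)+(Z_0-Z_t)\,u/\|u\|^2,$$
and hence $\|w_t-w^*\|_\infty\le2D$. ∎

## F Proof for Theorem 5

We use the Huber function, the usual worst case for gradient descent [4]. Let $p$ be the unit vector with positive entries proportional to $k^{-\beta}$. Put $w^*=D\mathbf 1$, $X(w)=\langle p,w^*-w\rangle$ and $\kappa=D/(hT)$. Then $X(0)\ge D$, $\kappa/L\le D/4$ and $h\kappa\le D/24$. Give every client the loss
$$F(w)=\begin{cases}\frac L2X(w)^2,&|X(w)|\le\kappa/L,\\[2pt] \kappa|X(w)|-\frac{\kappa^2}{2L},&\text{otherwise.}\end{cases}$$
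All updates are multiples of $p$, so Assumption 2 holds.

While $X(w_t)\ge D/2$, the local iterates stay in the linear region. Hence $\bar\Delta_t=h\kappa p$ and $m_t=h^2\kappa^2/2$. By (1), the round decreases $X$ by $h\kappa/2=D/(2T)$, whatever the mirror map. A positive $\epsilon_g$ only shortens the step.

With momentum, the direction is $v_t=(1-\beta_1^{t+1})h\kappa p$, and the step size of [20] satisfies
$$\langle v_t,w_{t+1}-w_t\rangle=(1-\beta_1)\sum_{s=0}^t(\beta_1/2)^s\,\frac{h^2\kappa^2}2\le(1-\beta_1^{t+1})\frac{h^2\kappa^2}2 .$$
Again $X$ decreases by at most $D/(2T)$.

By induction, $X\ge D/2$ at $w_0,\dots,w_T$, and hence on their convex hull. There,
$$F\ge\kappa\Big(\frac D2-\frac D8\Big)=\frac{3D^2}{8hT}.$$
For FedDuAdagrad with $\epsilon=0$, the preconditioner is proportional to $\operatorname{diag}(p)$. Its iterates therefore lie on the segment from $0$ to $w^*$, and (2) holds with constant $a_t$. ∎

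## G Limitations

Our rates are tight for $\sigma_*=0$. We do not claim that the terms involving $\sigma_*$ are optimal.

Theorems 1 and 2 concern the class defined by Assumption 2. In their hard problems each client's update follows a two-sided power law, but the two updates can nearly cancel. The average therefore need not satisfy (2) along an arbitrary run.

FedCoG establishes the round complexity. It takes $D$, $\beta$, $C$ and $T$ as inputs, uses exact conditional means, and has not been evaluated experimentally. As in the theory of [20], clients use full gradients and all participate in every round.
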